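# The Price of Communication-Free Gain Learning for Voltage Control under Correlated Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** When load changes are correlated in time, a lingering voltage deviation at a bus may indicate either weak feedback or a persistent disturbance. We ask how much this ambiguity costs when Volt/VAR gains are learned without communication. For linearized radial feeders with stationary load increments, and for the steady-state form of the objective of Dong and Cui, the answer depends on one number. This is the memory $\rho_3+\rho_5+\cdots$, where $\rho_\ell$ is the maximal linear correlation of the increments across a gap of $\ell$ steps. Given a bound $\mu$ on the memory, each bus moves its gain along the sum of its own odd-lag voltage autocovariances, weighting the first lag by $1+\mu$. Suppose the admissible gains are stabilizing and the disturbances are bounded and satisfy a mild ergodicity condition. Then the long-run cost is almost surely at most $1+4\mu$ times that of the best fixed gains, whatever the size of the feeder. Conversely, on a known two-bus feeder where one gain is fixed, the gains chosen by any communication-free learner lose a factor of at least $1+\mu/320$ in the worst case. The worst-case relative excess cost is therefore $\Theta(\mu)$. Correlation over two steps is free, and the loss begins at lag three.

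## I. Introduction

Solar output, vehicle charging and computing loads move in ramps that last for many sampling periods of an inverter. Local Volt/VAR control reacts to these ramps without communication, and its stability conditions are well understood [2], [3]. Its performance depends on the gains, and the right gains depend on the temporal pattern of the loads as well as on the network. Tracking bounds are available for a given gain under autoregressive operating conditions [4], but they do not tell a bus how to find a good gain by itself.

Decentralized learning addresses this need. For symmetric systems, an agent can estimate the gradient of its own cost from local data [5]. Dong and Cui [1] showed that in voltage control the same holds for a *system-level* cost. When the loads are constant, each gradient component is a self-convolution of one bus's voltage trajectory. For moving loads they bound the voltages and the gain increments, but not the cost of the learned gains. Iterative feedback tuning [6] obtains gradients in the presence of noise by running additional experiments on the plant.

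Known limits of decentralization concern other kinds of missing information. Local controllers may fail to reach a feasible voltage profile [7], and designers who know only part of the plant model face a nontrivial competitive ratio [8], [9]. We know of no bound, in either direction, on what is lost by *learning the gains locally* under temporally correlated loads.

This paper determines that loss up to an absolute constant, for stationary load increments with a known memory bound $\mu$. Our main observation is that the unobservable part of the cost is controlled by a quantity that also bounds the lag-one voltage autocovariances from below. Giving the first lag more weight therefore absorbs it. The resulting direction need not be a gradient, yet it certifies that the cost is within a factor $1+4\mu$ of the global optimum (Theorem 1). An online algorithm attains this factor (Theorem 2). If the disturbance excites the Nyquist frequency and the steps are small, it does so with high probability even when the gain limits include destabilizing values. Finally, when one inverter keeps a fixed gain, no communication-free learner can improve the order of the excess cost (Theorem 3).

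Several ingredients come from earlier work. Self-adjointness of the closed loop is the key property in [1]. The partial fraction behind Lemma 1 gives convexity for consensus under white noise in [10]. Lag-one products are a classical signal for step-size adaptation [11], [12], and the positivity step in Lemma 2 is of the kind used in [13]. Theorem 1 has the form of a smoothness inequality in the sense of [14].

**Notation.** We write $|\cdot|$ for Euclidean and spectral norms and $e_i$ for the standard basis vectors. For random vectors, $\langle a,b\rangle:=\mathbb E[a^\top X^{-1}b]$ and $\|a\|^2:=\langle a,a\rangle$, with $X$ defined below.

## II. Network Model and Controller Design

We use the network and controller of [1] and add a stochastic description of the loads.

### A. Model

Consider a radial feeder with a slack bus and $N$ other buses. In the LinDistFlow model, the vector of voltage deviations is
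$$v_t=b+Rp_t+Xq_t, \tag{1}$$
where $b$ is constant and $p_t,q_t$ are the active and reactive injections. The matrices $R$ and $X$ are symmetric and positive definite. The entry $X_{ij}$ is the total reactance shared by the paths from the slack bus to $i$ and to $j$. Removing the slack bus splits the feeder into *branches*. Thus $X$ is block diagonal, with one entrywise positive block per branch.

### B. Local Volt/VAR Feedback under Correlated Loads

The controller is $q_{t+1}=q_t-Kv_t$ with $K=\operatorname{Diag}(k)$. It gives
$$v_{t+1}=Av_t+w_t,\qquad A=A(k):=I-XK, \tag{2}$$
where $w_t:=R(p_{t+1}-p_t)$. Since $X^{-1}A=X^{-1}-K$ is symmetric, $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$. We call $k$ *stabilizing* if $0\prec K\prec2X^{-1}$. In that case $A$ is a strict contraction in the $X^{-1}$ metric.

Throughout, $(w_t)_{t\in\mathbb Z}$ has mean zero and is weakly stationary, with $\Gamma_\ell:=\mathbb E[w_{t+\ell}w_t^\top]$. Let $\mathcal H_{\le s}$ and $\mathcal H_{\ge s}$ be the closed linear spans of the coordinates of $w_t$ for $t\le s$ and for $t\ge s$. The maximal linear correlation [15] is
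$$\rho_\ell:=\sup\{|\mathbb E[ab]|:\ a\in\mathcal H_{\le0},\ b\in\mathcal H_{\ge\ell},\ \mathbb Ea^2\le1,\ \mathbb Eb^2\le1\}.$$
We call $\sum_{j\ge1}\rho_{2j+1}$ the *memory*, and assume
$$\rho_3+\rho_5+\rho_7+\cdots\le\mu<\infty. \tag{3}$$

Because $R$ is invertible, the memory depends only on the load increments.

- It is zero if $\Gamma_\ell=0$ for $\ell\ge3$.
- It is at most $M/2$ if $\Gamma_\ell=0$ for $\ell>M$, for any spatial correlation.
- It is at most $\phi^3/(1-\phi^2)$ if the increments at the buses are independent AR(1) processes with coefficients in $[-\phi,\phi]$, for any $N$.

Since $\rho_\ell$ is nonincreasing and $|\Gamma_\ell|\le\rho_\ell|\Gamma_0|$, (3) implies $\sum_\ell|\Gamma_\ell|<\infty$. The spectral density of $w$ at zero frequency and at the Nyquist frequency is then
$$\Phi_\pm:=\sum_{\ell\in\mathbb Z}(\pm1)^\ell\Gamma_\ell\succeq0 .$$

### C. System Level Gain Optimization

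For a stabilizing gain, the steady-state response is $v_t=\sum_{r\ge0}A^rw_{t-1-r}$. The steady-state form of the objective in [1] is
$$J(k):=J_0(k)+k^\top\Lambda k,\qquad J_0(k):=\mathbb E[v_t^\top X^{-1}v_t], \tag{4}$$
where $\Lambda=\frac12\operatorname{Diag}(\lambda_i)$ and $\lambda_i\ge0$. Gains are confined to the box $\mathcal D=\prod_i[k_i^{\min},k_i^{\max}]$. An interval may be a single point, which models an inverter that does not adapt. The benchmark $J_*$ is the infimum of $J$ over the stabilizing gains in $\mathcal D$. It is the cost available to a central designer who knows the network and the load statistics.

Section III gives the local update. Section IV proves its cost bound and states the converse.

## III. Decentralized Gain Update

### A. Decentralized Cost Bound

Bus $i$ can estimate its own steady-state autocovariances $c_i(\ell):=\mathbb E[v_{t+\ell,i}v_{t,i}]$. Define the local direction
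$$d_i(k):=-2\big[(1+\mu)c_i(1)+c_i(3)+c_i(5)+\cdots\big]+\lambda_ik_i. \tag{5}$$

**Theorem 1.** *Under (3), any two stabilizing gains $k,k'$ satisfy*
$$J(k)\le(1+4\mu)\,J(k')+d(k)^\top(k-k'). \tag{6}$$
*If $\mu=0$, then $J$ is convex and $d=\nabla J$.*

Call a stabilizing $k\in\mathcal D$ a *rest point* if a projected step along $-d(k)$ leaves it unchanged. Equivalently, $d(k)^\top(k-k')\le0$ for all $k'\in\mathcal D$. By (6), every rest point has cost at most $(1+4\mu)J_*$. This factor does not depend on $N$, on the conditioning of $X$, or on the stability margin.

### B. Algorithm

The buses share the constants $\mu$ and $m_0$ and, as in [1], a round clock. They exchange no measurements and inject no probing signal.

**Algorithm 1: Gain update at bus $i$.**

Set $k_i^{(m_0)}=k_i^{\min}$. For $m=m_0,m_0+1,\dots$:

1. Apply the gain $k_i^{(m)}$ for $m^2$ steps. Record $v_{0,i},\dots,v_{m^2-1,i}$, counting time from the start of the round.
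2. Compute $\hat c_i(\ell)=m^{-2}\sum_{t=\ell}^{m^2-1}v_{t,i}v_{t-\ell,i}$.
3. With $T_m=\lceil m^{1/4}\rceil$, compute
$$\hat d_i^{(m)}=-2\mu\,\hat c_i(1)-2\sum_{r=0}^{T_m-1}\hat c_i(2r+1)+\lambda_ik_i^{(m)}.$$
4. Set $k_i^{(m+1)}=\Pi_{[k_i^{\min},k_i^{\max}]}\big(k_i^{(m)}-m^{-1/2}\hat d_i^{(m)}\big)$.

The schedule is chosen to keep the analysis short, and we do not optimize its rate.

## IV. Optimization Interpretation

### A. Derivation of the Cost Bound

We first split the cost into a convex part with a local gradient and a remainder. On the stabilizing set, let
$$V(k):=\tfrac12\operatorname{tr}(K^{-1}U_+)+\tfrac12\operatorname{tr}\big((2X^{-1}-K)^{-1}U_-\big), \tag{7}$$
where $U_\pm:=X^{-1}\Phi_\pm X^{-1}\succeq0$. Summing the covariances of the steady-state response gives
$$S_i^\pm:=\sum_{\ell\in\mathbb Z}(\pm1)^\ell c_i(\ell)=\big[(I\mp A)^{-1}\Phi_\pm(I\mp A)^{-\top}\big]_{ii}. \tag{8}$$

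**Lemma 1.** *The function $V$ is convex, and*
$$\frac{\partial V}{\partial k_i}=\frac{S_i^--S_i^+}{2}=-2\sum_{r\ge0}c_i(2r+1), \tag{9}$$
$$J_0(k)=V(k)-2\sum_{j\ge1}\langle v_1,w_{2j}\rangle. \tag{10}$$

*Proof.* The map $H\mapsto\operatorname{tr}(H^{-1}U)$ is convex on $H\succ0$ when $U\succeq0$, so $V$ is convex. We have $(I-A)^{-1}=K^{-1}X^{-1}$ and $(I+A)^{-1}=(2X^{-1}-K)^{-1}X^{-1}$. Differentiating (7) and comparing with (8) gives (9).

Put $B:=I-X^{1/2}KX^{1/2}$ and $G_\ell:=X^{-1/2}\Gamma_\ell X^{-1/2}$. Since $B$ is symmetric,
$$\langle A^rw_a,A^sw_b\rangle=\operatorname{tr}(B^{r+s}G_{a-b}),$$
and this expression is even in $a-b$. Hence
$$J_0=\sum_{r,s\ge0}\operatorname{tr}(B^{r+s}G_{s-r})=\sum_{\ell\in\mathbb Z}\operatorname{tr}\big(B^{|\ell|}(I-B^2)^{-1}G_\ell\big). \tag{11}$$
In the same coordinates, (7) reads
$$V=\tfrac12\sum_{\ell\in\mathbb Z}\operatorname{tr}\big([(I-B)^{-1}+(-1)^\ell(I+B)^{-1}]G_\ell\big)=\sum_{\ell\in\mathbb Z}\operatorname{tr}\big(B^{\ell\bmod2}(I-B^2)^{-1}G_\ell\big).$$
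For $\ell\ge0$, we have $(B^{\ell\bmod2}-B^\ell)(I-B^2)^{-1}=\sum_{1\le j\le\ell/2}B^{\ell-2j}$. Subtracting the two series gives
$$V-J_0=2\sum_{j\ge1}\sum_{r\ge0}\operatorname{tr}(B^rG_{2j+r})=2\sum_{j\ge1}\langle v_1,w_{2j}\rangle .$$
All the series converge absolutely. ∎

The remainder in (10) involves future disturbances throughout the network. The next lemma bounds its dependence on the gains and relates that bound to the first lag.

**Lemma 2.** *Let $v,v'$ be the steady-state responses to stabilizing gains $k,k'$, and let $c_i$ refer to $v$. Put $f_t:=X(K'-K)v_t$ and $F:=\|f_0\|$. Then*
$$|\langle v_1-v_1',w_{2j}\rangle|\le\rho_{2j+1}F\sqrt{J_0(k')}\qquad(j\ge1), \tag{12}$$
$$2\sum_i(k_i'-k_i)c_i(1)\ge F^2-2F\sqrt{J_0(k')}. \tag{13}$$

*Proof.* Write $A'=A(k')$. The difference $\delta_t:=v_t-v_t'$ satisfies $\delta_{t+1}=A'\delta_t+f_t$, so $\delta_1=\sum_{r\ge0}A'^rf_{-r}$. Self-adjointness and stationarity give
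$$\langle\delta_1,w_{2j}\rangle=\sum_{r\ge0}\langle f_{-r},A'^rw_{2j}\rangle=\langle f_0,u\rangle,\qquad u:=\sum_{r\ge0}A'^rw_{2j+r}.$$
The vector $u$ is the response to the time-reversed disturbance. The first series in (11) is unchanged when $s-r$ is replaced by $r-s$, so $\|u\|^2=J_0(k')$.

The coordinates of $X^{-1/2}f_0$ lie in $\mathcal H_{\le-1}$, and those of $X^{-1/2}u$ lie in $\mathcal H_{\ge2j}$. Apply the definition of $\rho_{2j+1}$ to each coordinate, and then the Cauchy–Schwarz inequality. This proves (12).

For (13), note that
$$\sum_i(k_i'-k_i)c_i(1)=\langle v_1,f_0\rangle=\langle\delta_1,f_0\rangle+\langle v_1',f_0\rangle .$$
Expanding $\|\delta_1-f_0\|^2=\|A'\delta_0\|^2$ gives
$$2\langle\delta_1,f_0\rangle=F^2+\|\delta_1\|^2-\|A'\delta_0\|^2\ge F^2,$$
because $\|\delta_1\|=\|\delta_0\|$ and $A'$ is a contraction. Finally, $\langle v_1',f_0\rangle\ge-F\sqrt{J_0(k')}$. ∎

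*Proof of Theorem 1.* First take $\Lambda=0$. By (10), convexity of $V$, (12) and (3),
$$J_0(k)-J_0(k')\le\nabla V(k)^\top(k-k')+2\mu F\sqrt{J_0(k')}.$$
By (5), (9) and (13),
$$d(k)^\top(k-k')\ge\nabla V(k)^\top(k-k')+\mu F^2-2\mu F\sqrt{J_0(k')}.$$
Subtracting,
$$J_0(k)-J_0(k')-d(k)^\top(k-k')\le\mu\big(4F\sqrt{J_0(k')}-F^2\big)\le4\mu J_0(k').$$
For general $\Lambda$, add the inequality $k^\top\Lambda k\le k'^\top\Lambda k'+\sum_i\lambda_ik_i(k_i-k_i')$. This proves (6).

If $\mu=0$, then $\Gamma_\ell=0$ for $\ell\ge3$, so $V-J_0=2\operatorname{tr}G_2$ is constant. Lemma 1 gives the last claim. ∎

The bound degrades gradually if $\mu$ is misjudged. Using a weight $\theta>0$ in place of $\mu$ in (5), the same computation gives the factor $1+(\mu+\theta)^2/\theta$.

### B. Projected Gain Update

To pass from (6) to the online algorithm, we use two assumptions.

**Assumption 1.** The initial deviation is bounded, and there are constants $r_p,C_w$ such that $|w_t|\le r_p$ and
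$$\mathbb E\Big|\frac1n\sum_{t=s+1}^{s+n}w_{t+\ell}w_t^\top-\Gamma_\ell\Big|^2\le\frac{C_w}n\qquad\text{for all }s,\ell\in\mathbb Z,\ n\ge1.$$

The condition on $w$ holds for any absolutely summable linear filter of bounded, centered i.i.d. noise.

**Assumption 2.** At least one of the following holds.

- (a) Every $k\in\mathcal D$ is stabilizing.
- (b) The gain $k^{\min}$ is stabilizing and $\Phi_-\succ0$.

Case (a) is the assumption made in [1]. In case (b), the buses need not know where the stability boundary lies.

**Theorem 2.** *Let (3) and Assumptions 1–2 hold, and let $k_t$ be the gain applied by Algorithm 1 at time $t$. Then the gains stay in a compact set of stabilizing gains, the voltages are bounded, and*
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}J(k_t)\le(1+4\mu)J_* . \tag{14}$$
*The same bound holds with $J(k_t)$ replaced by the realized cost $v_t^\top X^{-1}v_t+k_t^\top\Lambda k_t$. In case (a), these statements hold almost surely for every $m_0\ge1$. In case (b), they hold with probability at least $1-C/\sqrt{m_0}$, where $C$ depends on the instance but not on $m_0$.*

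The proof is in Appendix A. In case (a), $J$ is bounded on $\mathcal D$, so (14) also holds in expectation.

### C. Limits of Communication-Free Learning

Consider a feeder with two nonslack buses, on which $k_2$ is fixed. A *learner* at bus 1 chooses its gain at time $t$, within its interval, as any function of $v_{0,1},\dots,v_{t,1}$ and of independent randomness. It may know the feeder and experiment freely. The feeder starts in steady state at $k^{\min}$.

**Theorem 3.** *Let $\mu$ and $P$ satisfy either*

- *(a) $\mu>0$ and $P=1+\min\{\mu,1\}/15$, or*
- *(b) $\mu\ge20$ and $P=\mu/20$.*

*There are a two-bus feeder with $\Lambda=0$ and $k_2$ fixed, a box of stabilizing gains, and two disturbance processes satisfying (3) and Assumption 1, with the following property. Every learner, even one that knows both candidate processes, has*
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,J(k_t)\ge P\,J_* \tag{15}$$
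*for at least one of them. In case (b), the bound also holds for the expected realized cost, under any causal reactive power policy based on the voltage at bus 1.*

The proof is in Appendix B. Using (a) for $\mu\le64/3$ and (b) otherwise gives $P\ge1+\mu/320$. Hence, over instances satisfying (3), Assumption 1 and Assumption 2(a), the best worst-case factor attainable without communication lies in
$$\big[\,1+\mu/320,\ \ 1+4\mu\,\big].$$
The loss is due to the missing measurement. If bus 1 could also read $v_{t,2}$, it could reconstruct $w_t$, identify the process and attain $J_*$.

Fixing $k_2$ prevents bus 2 from signaling through the feeder, in the sense of [16]. We make no claim about signaling protocols in which every bus takes part.

For ordinary projected updates, the fixed gain is inessential. Suppose each bus has a mean direction that depends only on $k_i$ and $c_i(\cdot)$, and that the direction of bus 1 is continuous along its interval. Then bus 1 has a rest gain. By Appendix B, this gain is at rest for both processes and has cost at least $PJ_*$ for one of them. Now widen the interval of bus 2 slightly, on the side from which it is being pushed away. This preserves the rest point and cannot increase $J_*$.

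## V. Case Study

Two analytical examples show that (5) needs both its long tail and its extra weight. For each alternative rule, rest points refer to its steady-state mean direction.

Let $\xi_t,\zeta_t$ be independent uniform signs. We use the two-bus line
$$X_\beta=\begin{pmatrix}1&1\\1&1+\beta\end{pmatrix},\qquad a^\top X_\beta^{-1}a=a_1^2+\frac{(a_2-a_1)^2}\beta, \tag{16}$$
and the smooth process
$$g_t=\sqrt{\tfrac2{n+1}}\sum_{j=1}^n\sin(j\omega)\,\xi_{t-j},\qquad\omega=\frac\pi{n+1}. \tag{17}$$
It satisfies $\mathbb Eg_t^2=1$ and $\mathbb E[g_tg_{t+1}]=\cos\omega$.

**A fixed horizon has no bounded factor.** The horizon-$T$ convolution direction of [1] has steady-state mean
$$-2\sum_{r<T}(T-r)\,c_i(2r+1)+\lambda_ik_i .$$
Take $X_\beta$ with $k_1=3/2$, $k_2\in[\varepsilon,1/4]$ and $w_t=(\xi_t,\ \xi_t+\beta\zeta_t)^\top$. The memory is zero and $J_0=V$. Fix $T$, $\Lambda$ and $\varepsilon$, and let $\beta\to0$.

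The eigenvalues of $XK$ tend to $0$ and $k_1+k_2\le7/4$, so all the gains are stabilizing for small $\beta$. Also $X^{-1}w_t=(\xi_t-\zeta_t,\ \zeta_t)^\top$. Thus (7) gives $J_0=1/(2k_2)+O(1)$, with an absolute constant. By (16), $\mathbb E(v_{t,2}-v_{t,1})^2\le\beta J_0\to0$.

The first row of (2) is
$$v_{t+1,1}=av_{t,1}+\xi_t-k_2(v_{t,2}-v_{t,1}),\qquad a=1-k_1-k_2\in[-\tfrac34,-\tfrac12].$$
Hence $c_2(\ell)\to a^\ell/(1-a^2)$ uniformly in $k_2$, and this limit is negative for odd $\ell$. For small $\beta$ the mean direction is therefore positive on the whole interval. Its only rest point is $k_2=\varepsilon$, which loses a factor of order $1/\varepsilon$.

**Without the extra weight, the loss can be quadratic.** Take one bus with $X=1$ and an integer $\mu\ge1$. Let $w_t=g_t-g_{t-2}$ with $n=2\mu+1$. Then $\rho_\ell=0$ for $\ell\ge2\mu+3$, so (3) holds.

Here $\Phi_\pm=0$, and by (9) the unweighted odd-lag sum vanishes at every gain. For any $\lambda>0$, the only rest point of the unweighted rule is thus $k^{\min}$. By dominated convergence in the frequency domain,
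$$J_0\to\mathbb E(g_1+g_0)^2\ \text{ as }k\to0,\qquad J_0\to\mathbb E(g_1-g_0)^2\ \text{ as }k\to2 .$$
As $\lambda\to0$ and the interval fills $(0,2)$, the factor lost is asymptotically at least $\cot^2(\omega/2)$. For large $\mu$ this is about $16\mu^2/\pi^2$, whereas (5) loses at most $1+4\mu$.

## VI. Conclusion

On linearized feeders with stationary load increments and a known memory bound $\mu$, the worst-case relative cost of learning Volt/VAR gains without communication is $\Theta(\mu)$. One weighted sum of local autocovariances attains this order on every radial feeder. Two buses, one of them with a fixed gain, already force it.

The exact constant remains open. Other questions are whether the linear order can be attained without knowing $\mu$, and how saturation and nonlinear power flow change the answer.

## Appendix

### A. Proof of Theorem 2

We first bound the estimation error, then show that the gains stay stabilizing, and finally average (6). Positive constants $c,C$ may depend on the instance, but not on $m$ or $m_0$.

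**Lemma 3.** *Let $\mathcal C$ be a compact set of stabilizing gains. There are numbers $b_m\to0$, independent of $m_0$, and random variables $Z_m\ge0$ determined by $w$, with $\mathbb EZ_m^2\le Cm^{-3/2}$, such that the following holds. If all gains up to round $m$ lie in $\mathcal C$, then:*

1. *$|v_t|\le C$ through the end of round $m$;*
2. *$|\hat d^{(m)}-d(k^{(m)})|\le Z_m+b_m$;*
3. *the average of $v_t^\top X^{-1}v_t$ over round $m$ is within $Z_m+b_m$ of $J_0(k^{(m)})$.*

*Proof.* The matrices $A(k)$, $k\in\mathcal C$, contract the $X^{-1}$ metric by a common factor $\varrho<1$. This proves the first claim and gives $|A^r|\le C\varrho^r$.

In round $m$, put $n=m^2$ and $A=A(k^{(m)})$. Count time from the start of the round, and let $\bar v_t=\sum_{r\ge0}A^rw_{t-1-r}$. Then $|v_t-\bar v_t|\le C\varrho^t$, and so
$$\Big|\frac1n\sum_{t=\ell}^{n-1}v_tv_{t-\ell}^\top-\frac1n\sum_{t=0}^{n-1}\bar v_t\bar v_{t-\ell}^\top\Big|\le\frac{C(\ell+1)}n .$$
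The second average differs from the steady-state covariance $\sum_{r,s}A^r\Gamma_{\ell+s-r}(A^s)^\top$ by at most
$$Y_\ell:=C\sum_{r,s\ge0}\varrho^{r+s}\Big|\frac1n\sum_{t=0}^{n-1}w_{t-1-r}w_{t-1-\ell-s}^\top-\Gamma_{\ell+s-r}\Big| .$$
This bound does not involve the random gain. Assumption 1 and Minkowski's inequality give $(\mathbb EY_\ell^2)^{1/2}\le C/m$. Take
$$Z_m=C\sum_{\ell=0}^{2T_m-1}Y_\ell,\qquad b_m=\frac{CT_m^2}{m^2}+C\sum_{r,s\ge0}\varrho^{r+s}\sum_{\ell>2T_m}|\Gamma_{\ell+s-r}| .$$
The last term covers the lags omitted from $\hat d^{(m)}$, and it tends to zero by dominated convergence. Finally, $\mathbb EZ_m^2\le CT_m^2/m^2\le Cm^{-3/2}$. ∎

It follows that $Z_m\to0$ almost surely, and that $\Pr(\sup_{m\ge m_0}Z_m>\frac12)\le C/\sqrt{m_0}$. In case (a) we take $\mathcal C=\mathcal D$.

For case (b), let $\sigma_\beta(k)$ be the largest eigenvalue of the block of $XK$ on branch $\beta$. The symmetric form $X^{1/2}KX^{1/2}$ shows that $\sigma_\beta$ is Lipschitz and nondecreasing in each gain. The next lemma shows that every bus on a branch detects an approaching instability.

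**Lemma 4.** *In case (b), there is $\epsilon>0$ with the following property. If $k\in\mathcal D$ is stabilizing and $\sigma_\beta(k)\ge2-2\epsilon$, then $d_i(k)\ge1$ for every bus $i$ on branch $\beta$.*

*Proof.* Let $\gamma=2-\sigma_\beta(k)\in(0,1]$. Let $\psi\ge0$ be the unit Perron eigenvector of the block, extended by zeros. Since $\sum_j\psi_j\ge1$,
$$\psi_i=\frac1{\sigma_\beta}\sum_{j\in\beta}X_{ij}k_j\psi_j\ge\frac12\min_{j\in\beta}X_{ij}k_j^{\min}>0 .$$
We have $(I+A)^{-1}\psi=\psi/\gamma$, so row $i$ of $(I+A)^{-1}$ has norm at least $\psi_i/\gamma$. By (8) and $\Phi_-\succ0$, this gives $S_i^-\ge c/\gamma^2$.

Next, $S_i^+\le C$, because $(I-A)^{-1}=K^{-1}X^{-1}$ is bounded on $\mathcal D$. The eigenvalues of $A$ on the branch lie in $[-1+\gamma,\,1-c]$. Applying (11) to the branch gives $|c_i(1)|\le c_i(0)\le C/\gamma$. By (5) and (9),
$$d_i\ge\tfrac12S_i^--\tfrac12S_i^+-2\mu|c_i(1)|\ge c/\gamma^2-C/\gamma,$$
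which is at least $1$ for small $\gamma$. ∎

Decrease $\epsilon$ so that $k^{\min}$ lies in the compact set
$$\mathcal C:=\{k\in\mathcal D:\ \sigma_\beta(k)\le2-\epsilon\text{ for all }\beta\}.$$
The direction $d$ is bounded on $\mathcal C$. Take $m_0$ large enough that two conditions hold for all $m\ge m_0$. First, $b_m\le\frac12$. Second, a step of length $m^{-1/2}(1+\sup_{\mathcal C}|d|)$ changes each $\sigma_\beta$ by at most $\epsilon$. Smaller values of $m_0$ are covered by enlarging $C$ in the probability bound.

On the event $\sup_{m\ge m_0}Z_m\le\frac12$, the gains stay in $\mathcal C$ by induction. Indeed, the estimation error is at most $1$. If $\sigma_\beta\le2-2\epsilon$, one step cannot take it above $2-\epsilon$. Otherwise Lemma 4 gives $\hat d_i^{(m)}\ge0$ throughout the branch, so $\sigma_\beta$ does not increase.

In both cases, on an event of the stated probability, the gains stay in $\mathcal C$ and $\hat d^{(m)}-d(k^{(m)})\to0$. In particular, $\hat d^{(m)}$ is bounded. Fix a stabilizing $k'\in\mathcal D$. As in online gradient descent [17], nonexpansiveness of the projection gives
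$$(\hat d^{(m)})^\top(k^{(m)}-k')\le\frac{\sqrt m}2\big(|k^{(m)}-k'|^2-|k^{(m+1)}-k'|^2\big)+\frac{|\hat d^{(m)}|^2}{2\sqrt m}.$$
Multiply by the round length $m^2$ and sum over $m\le M$. Since $\mathcal D$ is bounded, summation by parts bounds the total by $O(M^{5/2})$. The elapsed time is asymptotic to $M^3/3$. Theorem 1 therefore yields
$$\limsup_{M\to\infty}\frac{\sum_{m\le M}m^2J(k^{(m)})}{\sum_{m\le M}m^2}\le(1+4\mu)J(k').$$
An unfinished round is a vanishing fraction of the elapsed time. Taking the infimum over $k'$ proves (14). The third claim of Lemma 3 transfers the bound to the realized cost. ∎

### B. Proof of Theorem 3

We construct two processes $w^\pm$ on one probability space whose voltages differ only at bus 2. Write $J^\pm$ and $J_*^\pm$ for their costs and benchmarks. The vector $Ae_2=e_2-k_2Xe_2$ does not depend on $k_1$.

**Lemma 5.** *Suppose that, for a bounded stationary scalar process $h$,*
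$$w_t^+-w_t^-=e_2h_{t+1}-Ae_2h_t. \tag{18}$$
*Then $v_t^+-v_t^-=e_2h_t$ in steady state at every gain in $\mathcal D$. The same identity holds for all $t\ge0$ under any causal policy at bus 1, run with the same internal randomness for both processes.*

*Proof.* By (18), $e_2h_t$ is a bounded two-sided solution of (2) driven by $w^+-w^-$. It is therefore the steady-state difference. In particular, the identity holds at $t=0$. If it holds up to time $t$, bus 1 has seen the same data in both cases and takes the same action. The difference at time $t+1$ is then $Ae_2h_t+w_t^+-w_t^-=e_2h_{t+1}$. ∎

A learner thus chooses the same gains for both processes. To prove (15), it suffices to find weights $\pi_\pm\ge0$ summing to one such that
$$\pi_+\frac{J^+(k)}{J^+_*}+\pi_-\frac{J^-(k)}{J^-_*}\ge P\qquad\text{for all }k\in\mathcal D. \tag{19}$$
All processes below are finite moving averages of independent signs, so Assumption 1 holds.

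**Case (a).** Use (16) with $\beta=1$, $k_2=1/2$ and $k_1\in[1/4,5/4]$. These gains are stabilizing, since $2X^{-1}-K\succ0$ whenever $k_1<4/3$. Put $\varepsilon=\min\{\mu,1\}/2$ and
$$y_t^\pm=(\xi_t\pm\varepsilon\xi_{t-1},\ \zeta_t\pm2\varepsilon\xi_t)^\top,\qquad w_t^\pm=y_t^\pm-y_{t-2}^\pm .$$
Since $Ae_2=(-\frac12,0)^\top$, (18) holds with $h_t=4\varepsilon(\xi_{t-1}-\xi_{t-3})$.

We first check the memory. Clearly $\rho_\ell=0$ for $\ell\ge5$. The space $\mathcal H_{\le0}$ lies in the closed span of $\{\xi_t,\zeta_t\}_{t\le0}$. The space $\mathcal H_{\ge3}$ lies in the closure of the finite sums
$$\varphi=\sum_{t\ge1}(a_ty^\pm_{t,1}+b_ty^\pm_{t,2})=\pm\varepsilon a_1\xi_0+\sum_{t\ge1}(u_t\xi_t+b_t\zeta_t),$$
where $u_t=a_t\pm\varepsilon a_{t+1}\pm2\varepsilon b_t$. Solving for the first coefficient gives
$$a_1=\sum_{r\ge0}(\mp\varepsilon)^r(u_{r+1}\mp2\varepsilon b_{r+1}).$$
By Cauchy–Schwarz,
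$$a_1^2\le\frac{1+4\varepsilon^2}{1-\varepsilon^2}\,\mathbb E\varphi^2\le4\,\mathbb E\varphi^2 .$$
Only the term $\pm\varepsilon a_1\xi_0$ is correlated with the past. Hence $\rho_3\le2\varepsilon\le\mu$.

We now compute the costs. Here $\Phi_\pm=0$, so $V=0$, and $\Gamma_\ell=0$ for $\ell\ge4$. By (10),
$$J^\pm=-2\langle w^\pm_0+Aw^\pm_{-1},\,w^\pm_2\rangle=2\|y_0^\pm\|^2+2\langle Ay^\pm_{-1},y^\pm_0\rangle .$$
Direct expansion gives
$$\|y_0^\pm\|^2=3+6\varepsilon^2\mp4\varepsilon,\qquad\langle Ay^\pm_{-1},y^\pm_0\rangle=\pm\varepsilon(2-k_1)-2\varepsilon^2 .$$
Therefore
$$J^\pm(k)=6+8\varepsilon^2\mp2\varepsilon(2+k_1).$$
The two costs are minimized at opposite ends of the interval. Their sum is $12+16\varepsilon^2$ at every gain, while $J_*^++J_*^-=12+16\varepsilon^2-2\varepsilon\le15$. With $\pi_\pm$ proportional to $J_*^\pm$, the left side of (19) is at least $1+2\varepsilon/15=P$.

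**Case (b).** Let $g$ be as in (17) with $n=2\lfloor\mu\rfloor$, so that $\omega\le\pi/41$. Use (16) with
$$\beta=3\omega<0.23,\qquad k_2=1,\qquad k_1\in[\kappa_-,\kappa_+]:=[\tfrac1{20},\tfrac45].$$
For $k_1=\kappa$, the eigenvalues $0<s_1\le s_2$ of $XK$ satisfy $s_1s_2=\kappa\beta$ and $s_1+s_2=1+\kappa+\beta$. Also $s_2\ge1+\beta$, which is a diagonal entry of $K^{1/2}XK^{1/2}$. All the gains are stabilizing, because $s_1s_2<4$ and
$$(2-s_1)(2-s_2)=2-2\kappa-2\beta+\kappa\beta\ge0.4-1.2\beta>0 .$$

Let $z$ be the forward shift and $D=z-1$. The characteristic polynomial of $A$ is
$$\chi_\kappa=(D+s_1)(D+s_2)=(D+\kappa+1)(D+\beta)-\beta .$$
Define
$$y^\pm=\chi_{\kappa_\mp}\,g,\qquad w^\pm=\big(D+\kappa_\pm+1,\ \ D+\kappa_\pm+1+\beta\big)^\top y^\pm .$$
Each $w_t^\pm$ depends only on $\xi_{t-n},\dots,\xi_{t+2}$. Thus $\rho_\ell=0$ for $\ell\ge2\lfloor\mu\rfloor+3$, and (3) holds.

The second formula for $\chi_\kappa$ gives
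$$w^+-w^-=(1,\ D+1+\beta)^\top h,\qquad h:=-(\kappa_+-\kappa_-)\beta g .$$
This is (18), since $Ae_2=(-1,-\beta)^\top$. By Lemma 5, the triangle inequality and (16), every gain in $\mathcal D$ satisfies
$$\sqrt{J^+(k)}+\sqrt{J^-(k)}\ge\|e_2h_t\|,\qquad\|e_2h_t\|^2=\tfrac9{16}\beta=\tfrac{27}{16}\omega . \tag{20}$$

On the other hand, each process is cheap at its own end of the interval. At $k_1=\kappa_\pm$, the steady-state response to $w^\pm$ is $(y^\pm,y^\pm)^\top$. Hence $J_*^\pm\le\mathbb E(y_t^\pm)^2$.

On the unit circle, $|z-1+s|^2=s^2+(1-s)|z-1|^2$ for real $s$. Since $s_2\ge1$ and $s_1>0$,
$$|\chi_\kappa(z)|^2\le s_2^2\big(s_1^2+|z-1|^2\big)\le\kappa^2\beta^2+(1+\kappa+\beta)^2|z-1|^2 .$$
Using $\mathbb E(Dg)_t^2=2-2\cos\omega\le\omega^2$, we obtain
$$J_*^+\le(0.15^2+1.28^2)\,\omega^2\le(1.3\,\omega)^2,\qquad J_*^-\le(2.4^2+2.03^2)\,\omega^2\le(3.2\,\omega)^2 .$$

Take $\pi_\pm$ proportional to $\sqrt{J_*^\pm}$. By Cauchy–Schwarz and (20), the left side of (19) is at least
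$$\frac{\big(\sqrt{J^+(k)}+\sqrt{J^-(k)}\big)^2}{\big(\sqrt{J_*^+}+\sqrt{J_*^-}\big)^2}\ge\frac{27\omega/16}{(4.5\,\omega)^2}=\frac{2\lfloor\mu\rfloor+1}{12\pi}\ge\frac\mu{20}.$$

Finally, Lemma 5 gives $\|v_t^+\|+\|v_t^-\|\ge\|e_2h_t\|$ at every time, under any causal policy at bus 1. The same argument, with $\|v_t^\pm\|^2$ in place of $J^\pm(k)$, proves the claim about the realized cost. ∎
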